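# Optimal breakdown points of robust confidence sets for a center of symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a $(c_1,c_2,\gamma)$-neighborhood of size $\lambda\in(0,1)$, the robust sign interval of Kakiuchi and Kimura breaks down when the real contamination reaches $(1-\lambda)/2$. We study how far this can be improved when coverage is required only for symmetric models of unknown shape and the confidence set may occupy $m$ intervals. One explicit set has finite-sample coverage $1-\alpha$ and minimax asymptotic length for every $m$ with $\alpha<1/(m+1)$. A single interval gives no gain in breakdown. For $(c,\gamma)$-neighborhoods we find all the optimal breakdown points: they increase up to $m=4$ and then stay constant. Under $\varepsilon$-contamination with equal real and design sizes they are $1/3$, $3/7$, $15/31$ and $1/2$. For every other $(c_1,c_2,\gamma)$-neighborhood they approach $1-\gamma$ at the rate $1/m$, with an explicit constant. The thresholds for $(c,\gamma)$-neighborhoods also hold for centrally symmetric models in every dimension.

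*AMS Subject classifications:* Primary 62F35, Secondary 62G15, 62G35

*Key words:* Arithmetic progression, breakdown point, center of symmetry, $(c_1,c_2,\gamma)$-neighborhood, list decoding, robust confidence set.

## 1 Introduction

A robust confidence interval must cover a parameter of the model although the data come only from a neighborhood of that model. Yohai and Zamar (2004) obtained such intervals for the median of an unknown distribution by modifying the sign test for $\varepsilon$-contamination. Ando, Kakiuchi and Kimura (2009) treated $(c,\gamma)$-neighborhoods, and Kakiuchi and Kimura (2012) the wider family of $(c_1,c_2,\gamma)$-neighborhoods. Their interval depends on the neighborhood through one number, its size $\lambda$. At symmetric unimodal models its length breakdown point is $(1-\lambda)/2$. When the real and design sizes agree, this gives the limits $1/3$ for contamination and $1/4$ for total variation.

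In these papers symmetry is used to evaluate the interval but not to construct it. We ask what is gained by assuming it. For intervals, the breakdown point does not move: outliers can mirror part of the model and create a false center arbitrarily far away. It is much harder, however, to create several false centers at once. Under $\varepsilon$-contamination a count of the mirrored mass allows about $\varepsilon/(1-2\varepsilon)$ widely separated false centers, a bound that diverges at $1/2$. We show that for $\varepsilon<1/2$ there are at most three.

More precisely, let $\gamma_m^*$ be the largest real contamination up to which a confidence set, valid for all symmetric models at a level $1-\alpha>m/(m+1)$, can be kept together with the true center inside $m$ intervals of bounded length. For every $(c,\gamma)$-neighborhood with $0<\lambda<1$ we prove (Theorem 4.3)

$$
\gamma_1^*=\frac{1-\lambda}{2},\qquad
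\gamma_2^*=\max\Big\{\frac{3(1-\lambda)}4,\,1-2\lambda\Big\},
$$
$$
\gamma_3^*=\max\Big\{\frac{15(1-\lambda)}{16},\,1-\frac{6\lambda}5\Big\},\qquad
\gamma_m^*=1-\lambda\quad(m\ge4).
$$

For the neighborhoods added by Kakiuchi and Kimura (2012), the first value is still exact and the others are lower bounds, but the sequence never becomes constant. We prove $\gamma_m^*=1-\gamma-(\omega+o(1))/m$ with an explicit $\omega>0$ (Theorem 4.5). Thus two neighborhoods with the same sign interval can behave quite differently. A single procedure attains all these values (Theorem 4.2).

Several earlier works are close to ours. Arias-Castro and Jiang (2021) identify the largest symmetric component of a density, which gives the contamination case of our Theorem 2.1. Miratrix, Wager and Zubizarreta (2018) use symmetry to shorten identification intervals under bounded selection bias. Ma, Verchand, Gao and Samworth (2026) obtain rate-optimal intervals for symmetric models with missing data. The values $1/3$ and $1/4$ also arise for Tukey's median (Donoho and Gasko, 1992; Zhu, Jiao and Steinhardt, 2020). Reporting several candidates is the idea of list-decodable estimation (Charikar, Steinhardt and Valiant, 2017), where the model has a known moment bound and lists are needed because outliers form a majority. Here they are needed because the shape and scale are unknown. To our knowledge, the thresholds for $m\ge2$ have not been determined before.

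Section 2 characterizes the centers compatible with a data distribution. Section 3 treats the underlying extremal problem on the integers. Section 4 gives the confidence set and its robustness, and Section 5 the multivariate version. All proofs are in Section 6.

## 2 Characterization of the compatible centers

Let $0\le c_1\le1-\gamma\le c_2<\infty$, $c_1\ne c_2$ and $0\le\gamma<1$. The neighborhood $\mathcal P_{c_1,c_2,\gamma}(F)$ consists of the distributions $G$ such that

$$
c_1F\{A\}\le G\{A\}\le c_2F\{A\}+\gamma\quad\text{for all Borel sets }A. \tag{2.1}
$$

It contains every mixture $(1-\gamma)F+\gamma K$. Its size and gap size are

$$
\lambda=\min\{1-c_1,\ c_2-1+2\gamma\},\qquad g=\lambda-\gamma\ge0. \tag{2.2}
$$

We assume $0<\lambda<1$ throughout, and distinguish two types.

- The neighborhood is of *$(c,\gamma)$ type* if $c_1=0$ or $g=0$. This includes $\varepsilon$-contamination ($\lambda=\gamma=\varepsilon$) and total variation ($\lambda=2\delta$, $\gamma=\delta$).
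- Otherwise it is of *band type*, and we put $\kappa=c_2/c_1>1$. This includes the $TN\varepsilon$- and $G$-neighborhoods of Kakiuchi and Kimura (2012).

**Definition 2.1** The set $\Theta(G)$ of *compatible centers* consists of those $t\in\mathbb R$ for which $G\in\mathcal P_{c_1,c_2,\gamma}(F)$ for some distribution $F$ symmetric about $t$.

**Theorem 2.1** *A point $t$ belongs to $\Theta(G)$ if and only if, for all Borel sets $A$,*

$$
G\{A\}\le G\{2t-A\}+\lambda, \tag{2.3}
$$
$$
c_1G\{A\}\le c_2G\{2t-A\}+c_1\gamma. \tag{2.4}
$$

For the $(c,\gamma)$ type, (2.4) is redundant. It is trivial if $c_1=0$, and it follows from (2.3) if $\lambda=\gamma$.

**Example 2.1** Give the points $0,1,2,3,4$ the masses $(16,4,6,4,1)/31$. The vector $(16,4,6,4,1)$ dominates each of

$$
(16,0,0,0,0),\quad(6,4,6,0,0),\quad(4,4,4,4,0),\quad(1,4,6,4,1).
$$

These have total $16$ and are symmetric about $0$, $1$, $3/2$ and $2$. Replace each point $j$ by $N(jT,1)$. The result is a $15/31$-contamination of $N(0,1)$, and equally of symmetric models centered at $T$, $3T/2$ and $2T$. The vectors $(2,1)/3$ and $(4,2,1)/7$ similarly give one false center at $\varepsilon=1/3$ and two at $\varepsilon=3/7$. $\square$

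## 3 An extremal problem on the integers

Seen from far away, the model is an atom at the origin. We therefore ask how large this atom can be if there are $m$ other centers.

A *mass function* is a map $a:\mathbb Z\to[0,\infty)$ with $\|a\|=\sum_ja(j)\le1$. For $s\in\mathbb Z$ put

$$
D_s(a)=\sum_j\big(a(j)-a(s-j)\big)_+,\qquad
E_s(a)=\sum_j\big(a(j)-\kappa a(s-j)\big)_+ .
$$

Conditions (2.3) and (2.4) at $t=s/2$ correspond to $D_s(a)\le\lambda$ and $E_s(a)\le\gamma$. Define

$$
\pi_1(\lambda)=\frac{1+\lambda}2,\qquad
\pi_2(\lambda)=\min\Big\{2\lambda,\frac{1+3\lambda}4\Big\},
$$
$$
\pi_3(\lambda)=\min\Big\{\frac{6\lambda}5,\frac{1+15\lambda}{16}\Big\},\qquad
\pi_m(\lambda)=\lambda\quad(m\ge4).
$$

**Lemma 3.1** *Let $0<\lambda<1$. Among the mass functions with $D_s(a)\le\lambda$ for at least $m$ distinct nonzero integers $s$, the maximum of $a(0)$ is $\pi_m(\lambda)$.*

**Lemma 3.2** *Let $\kappa>1$, $0\le\gamma<\lambda<1$, $m\ge3$ and*

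$$
\omega=\min\{(\kappa-1)(1-\gamma),\ 2\kappa(\lambda-\gamma)\}. \tag{3.1}
$$

*Consider the mass functions with $D_s(a)\le\lambda$ and $E_s(a)\le\gamma$ for at least $m$ distinct nonzero integers $s$.*

(i) *Each of them satisfies $a(0)\le\gamma+(\omega+4\kappa/\sqrt m)/(m-\sqrt m-1)$.*

(ii) *One of them satisfies $a(0)\ge\gamma+\omega/(m+2\kappa)$.*

## 4 Robust confidence sets

Let $X_1,\dots,X_n$ be independent with distribution $G$, and let $G_n$ be their empirical distribution. The model $F^\circ$ is symmetric about $\theta$ and otherwise arbitrary. Fix $0<\alpha<1$.

### 4.1 Construction and optimality

**Definition 4.1** A confidence set $C_n$ has *robust coverage $1-\alpha$ for symmetric models* if $P_G\{t\in C_n\}\ge1-\alpha$ for every $G$ and every $t\in\Theta(G)$.

For a distribution $H$ and $e\ge0$, let $\Theta_e(H)$ be the set of $t$ such that, for every $k\ge1$ and every union $A$ of $k$ intervals,

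$$
\begin{aligned}
H\{A\}&\le H\{2t-A\}+\lambda+ke,\\
c_1H\{A\}&\le c_2H\{2t-A\}+c_1\gamma+c_2ke .
\end{aligned} \tag{4.1}
$$

Our confidence set is

$$
\hat C_n=\Theta_{e_n}(G_n),\qquad e_n=\sqrt{8\log(2/\alpha)/n}. \tag{4.2}
$$

Taking $A=(t,\infty)$ and $A=(-\infty,t)$ in (4.1) gives a robust sign test, and the other sets $A$ test symmetry. Membership of $t$ depends only on the ordering of the points $X_i$ and $2t-X_j$. Hence $\hat C_n$ is a finite union of intervals whose finite endpoints are averages $(X_i+X_j)/2$. The calibration by a Kolmogorov band follows the approach of Donoho (1988).

**Theorem 4.1** *For every $n$, the set $\hat C_n$ has robust coverage $1-\alpha$ for symmetric models.*

As in Kakiuchi and Kimura (2012), performance is evaluated under a *real size* $(\tilde c_1,\tilde c_2,\tilde\gamma)$, which may differ from the *design size* $(c_1,c_2,\gamma)$. We allow any $\tilde\gamma<1$. For $S\subset\mathbb R$, let $\ell_m(S)$ be the infimum of the $l$ such that $m$ closed intervals of length $l$ cover $S$.

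**Definition 4.2** The *maximum asymptotic $m$-length* of $\{C_n\}$ at $F^\circ$ is

$$
L_m\{C_n\}=\sup_{G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)}
\operatorname{ess\,sup}\ \limsup_{n\to\infty}\ \ell_m(C_n\cup\{\theta\}).
$$

Its population counterpart is

$$
L_m^*=\sup_{G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)}\ell_m(\Theta(G)\cup\{\theta\}).
$$

We add $\theta$ so that one of the $m$ intervals has to contain the true center. If the real and design sizes agree, then $\theta\in\Theta(G)$ anyway.

**Theorem 4.2** *For every symmetric $F^\circ$, every real size and every $m\ge1$, the following hold.*

(i) $L_m\{\hat C_n\}\le L_m^*$.

(ii) *If $\alpha<1/(m+1)$ and each $C_n$ has robust coverage $1-\alpha$ for symmetric models, then $L_m\{C_n\}\ge L_m^*$.*

### 4.2 Breakdown points

**Definition 4.3** The *optimal $m$-interval breakdown point* $\gamma_m^*$ is the supremum of the $\tilde\gamma$ such that $L_m^*<\infty$ for all symmetric $F^\circ$ and all admissible $\tilde c_1,\tilde c_2$.

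**Theorem 4.3** *For every symmetric $F^\circ$ and every real size, the following hold.*

(i) *If $\tilde\gamma<1-\pi_m(\lambda)$, then $L_m^*<\infty$.*

(ii) *Suppose that the design is of $(c,\gamma)$ type, or that $m=1$. If $\tilde\gamma>1-\pi_m(\lambda)$, then $L_m^*=\infty$. In these cases $\gamma_m^*=1-\pi_m(\lambda)$.*

(iii) *Suppose that the design is of $(c,\gamma)$ type and $\tilde\gamma>1-\lambda$. Then $L_m\{C_n\}=\infty$ for all $m$ and all sequences with robust coverage $1-\alpha$ for symmetric models, whatever $\alpha\in(0,1)$.*

Table 1: Critical sizes when the real and design neighborhoods agree

| | sign interval | $m=1$ | $m=2$ | $m=3$ | $m\ge4$ |
|---|---|---|---|---|---|
| $\varepsilon$-contamination | $1/3$ | $1/3$ | $3/7$ | $15/31$ | $1/2$ |
| total variation | $1/4$ | $1/4$ | $3/10$ | $15/46$ | $1/3$ |

Part (i) has a finite-sample form that holds for every data set. We have not optimized its dependence on $Q$.

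**Theorem 4.4** *Let $Q\ge2$ be an integer, $n\ge8Q^4\log(2/\alpha)$ and $r>0$. Suppose that $[x_0-r,x_0+r]$ contains a fraction $p>\pi_m(\lambda)+6/Q$ of the observations. Then*

$$
\ell_m(\hat C_n\cup\{x_0\})\le2rQ^{m+1},
$$

*and the Lebesgue measure of $\hat C_n$ is at most $r/(p-\lambda-e_n)$.*

For the band type, condition (2.4) allows further gains beyond four intervals.

**Theorem 4.5** *Let the design be of band type, let $m\ge3$, and let $\omega>0$ be given by (3.1). For every symmetric $F^\circ$ and every real size,*

$$
L_m^*<\infty\quad\text{if}\quad\tilde\gamma<1-\gamma-\frac{\omega+4\kappa/\sqrt m}{m-\sqrt m-1},
$$
$$
L_m^*=\infty\quad\text{if}\quad\tilde\gamma>1-\gamma-\frac{\omega}{m+2\kappa}.
$$

*Consequently $m(1-\gamma-\gamma_m^*)\to\omega$ as $m\to\infty$.*

The limit of $\gamma_m^*$ is therefore $1-\gamma-g$ for the $(c,\gamma)$ type and $1-\gamma$ for the band type. For the band type we do not determine $\gamma_m^*$ exactly at fixed $m\ge2$.

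**Example 4.1** Let the real and design sizes agree, with $1/3<\delta<1/2$ and $2\delta\le\varepsilon<1$. The total variation neighborhood $\mathcal P_{0,1,\delta}$ and the $TN\varepsilon$-neighborhood $\mathcal P_{1-\varepsilon,1,\delta}$ both have $\lambda=2\delta$. They have the same sign interval, and it has broken down. For the first neighborhood no finite number of intervals of bounded length suffices. For the second, some finite number does. $\square$

**Remark 4.1** Without a restriction on the model, extra intervals do not help. Let $G$ have a positive density, and suppose that $q=G\{(-\infty,t]\}$ satisfies $|2q-1|\le\lambda$. Rescale $G$ on each side of $t$ to mass $1/2$. The resulting $F$ has unique median $t$. By (2.2), $G\ge c_1F$ and

$$
\sup_A\big(G\{A\}-c_2F\{A\}\big)=(q-c_2/2)_++(1-q-c_2/2)_+\le\gamma .
$$

Now take $G=(1-\tilde\gamma)F^\circ+\tilde\gamma N(T,1)$, with $F^\circ$ absolutely continuous and $(1-\lambda)/2<\tilde\gamma\le1/2$. The points $t$ above fill an interval whose length diverges with $T$. By the proof of Theorem 4.2(ii), sets that cover the median of every absolutely continuous model then have infinite $m$-length whenever $\alpha<1/(m+1)$.

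**Remark 4.2** The lower bounds hold at every symmetric $F^\circ$, including the normal. If $F^\circ$ is absolutely continuous, the competing models used for Theorems 4.3 and 4.5 have positive densities. They are not required to be unimodal, so the bounds do not apply to procedures that assume unimodality or a known scale.

## 5 Confidence regions in higher dimensions

Let $F^\circ$ be a distribution on $\mathbb R^d$ that is centrally symmetric about $\theta$, and define neighborhoods by (2.1). We use the Vapnik–Chervonenkis inequality in the following form (Devroye and Lugosi, 2001, Chapters 2–4). There is an absolute constant $C$ such that, for

$$
e=C\sqrt{(d+\log(1/\alpha))/n},
$$

the bound $|G_n-G|\le e/4$ holds on all closed half-spaces with probability at least $1-\alpha$. Write $G_n^v$ for the image of $G_n$ under $x\mapsto v^\top x$, and put

$$
\hat R_n=\{t\in\mathbb R^d: v^\top t\in\Theta_e(G_n^v)\text{ for every unit vector }v\}.
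$$

**Theorem 5.1** *Let $1\le m\le4$.*

(i) *The region $\hat R_n$ has robust coverage $1-\alpha$ for centrally symmetric models.*

(ii) *Let $r>0$ and suppose that $F^\circ\{|v^\top(x-\theta)|>r\}\le\eta$ for all unit vectors $v$. Let $Q\ge2$ be an integer with $e\le Q^{-2}$ and*

$$
\tilde\gamma+\tilde c_2\eta+7/Q<1-\pi_m(\lambda).
$$

*For every $G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)$, with probability at least $1-\alpha$, the set $\hat R_n\cup\{\theta\}$ is covered by $m$ balls of radius $20rQ^{m+1}$.*

(iii) *Suppose that the design is of $(c,\gamma)$ type or $m=1$, and that $\tilde\gamma>1-\pi_m(\lambda)$. For every radius there is a $G\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)$ with the following property. If $R_n$ has the coverage in (i), then with probability at least $1-m\alpha$ no $m$ balls of that radius cover $R_n\cup\{\theta\}$.*

The radius in (ii) has no explicit dependence on $d$, and the required sample size is linear in $d$.

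## 6 Proofs

### Proof of Theorem 2.1

Let $F$ be symmetric about $t$, let $G$ satisfy (2.1), and write $A'=2t-A$. Then

$$
c_1G\{A\}\le c_1c_2F\{A'\}+c_1\gamma\le c_2G\{A'\}+c_1\gamma ,
$$

which is (2.4). The lower bound in (2.1), applied to $A^c$ and $A'$, gives $G\{A\}-G\{A'\}\le1-c_1$. The upper bound, applied to $A$ and $(A')^c$, gives $G\{A\}-G\{A'\}\le c_2-1+2\gamma$. This proves (2.3).

Conversely, let $G'$ be the reflection of $G$ about $t$, and integrate with respect to the symmetric measure $\mu=G+G'$. Let $w=dG/d\mu$, $w'(x)=w(2t-x)$ and $u=\min(w,w')$. By (2.3),

$$
\int u\ge1-\lambda=\max\{c_1,\ 2(1-\gamma)-c_2\}.
$$

If $c_1=0$, put $v=\max(w,w')$, so that $\int\min(w,v)=1$. If $c_1>0$, put $\kappa=c_2/c_1$ and $v=\min\{\max(w,w'),\kappa u\}$. Then $\min(w,v)=\min(w,\kappa w')$, and (2.4) gives $\int\min(w,v)\ge1-\gamma$.

It suffices to find a symmetric $h\ge0$ with

$$
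\int h=c_2,\qquad c_1h\le c_2u,\qquad\int\min(w,h)\ge1-\gamma,
$$

since $dF=h\,d\mu/c_2$ then satisfies (2.1). There are three cases.

- If $c_2\le\int u$, take $h=c_2u/\int u$. Then $h\le u$ and $\int\min(w,h)=c_2\ge1-\gamma$.
- If $\int u<c_2\le\int v$, take the convex combination of $u$ and $v$ with integral $c_2$. Then $\min(w,h)+\min(w',h)=u+h$, so $\int\min(w,h)=(\int u+c_2)/2\ge1-\gamma$.
- If $c_2>\int v$, take $h=c_2v/\int v$ when $c_1=0$. When $c_1>0$, take the convex combination of $v$ and $\kappa u$ with integral $c_2$, which exists because $\kappa\int u\ge c_2$. In both cases $h\ge v$.

We note for later use that $F$ dominates a positive multiple of $\min(G,G')$. $\square$

### Proof of Lemma 3.1

For a finite set $B\subset\mathbb Z$ write $D_s(B)=|B\setminus(s-B)|$. The level sets $B_u=\{j:a(j)>u\}$, $u>0$, are finite, and

$$
D_s(a)=\int_0^\infty D_s(B_u)\,du,\qquad\|a\|=\int_0^\infty|B_u|\,du .
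$$

They contain $0$ for $u<a(0)$. We prove inequalities for finite sets $B\ni0$ and integrate them over $0<u<a(0)$.

We use the following observation repeatedly. Suppose $s\ne0$ and $D_s(B)=0$. Then $B=s-B$, so $s\in B$ and $|B|\ge2$. For $t\ne s$,

$$
D_t(B)=|B\setminus(B+t-s)|
$$

is the number of maximal arithmetic progressions of difference $|t-s|$ into which $B$ splits. In particular $D_t(B)\ge1$, with equality exactly when $B$ is one such progression.

*One center.* We have $D_s(B)+|B|\ge2$, so $2a(0)\le\lambda+1$.

*Two centers.* Label them so that $0<|s|\le|t|$. We claim

$$
D_s(B)+D_t(B)\ge1,\qquad D_s(B)+2D_t(B)+|B|\ge4 .
$$

The first inequality follows from the observation. The second could fail only if $D_t(B)=0$, $D_s(B)=1$ and $B=\{0,t\}$. Then $|t-s|=|t|$, so $s\in\{0,2t\}$, which is excluded. Integration gives $a(0)\le2\lambda$ and $4a(0)\le3\lambda+1$.

*Four or more centers.* For any four of them, $\sum_{i=1}^4D_{s_i}(B)\ge4$. This is clear if no term vanishes. If $D_{s_1}(B)=0$, the other three terms are positive. At most two of them equal $1$, since a progression has only one positive difference. Integration gives $a(0)\le\lambda$.

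*Three centers.* We may assume $a(0)>\lambda$. Then some level set $B\ni0$ has $\sum_{i=1}^3D_{s_i}(B)\le2$. One term vanishes and the other two equal $1$. Hence the three integers are $s-k,s,s+k$ for some $k\ge1$, and $B$ is a progression of difference $k$ containing $0$ and $s$. Thus $k$ divides $s$.

In the same way, some level set containing $0$ has $D_{s-k}+D_{s+k}\le1$. It is a progression of difference $2k$ containing $0$ and one of $s\pm k$. Hence $s/k$ is odd. Since $s\pm k\ne0$, we may assume after a reflection that $s\ge3k$.

Now let $B\ni0$ be any finite set, and put $(x,y,z)=(D_{s-k}(B),D_s(B),D_{s+k}(B))$. At most one of these vanishes. A progression of difference $2k$ splits into $|B|$ progressions of difference $k$. A progression of difference $k$ with at least two terms splits into two of difference $2k$. Together with $s\ge3k$, these facts give the following exhaustive list.

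| case | further information on $B$ | lower bounds for $(x,y,z,\lvert B\rvert)$ |
|---|---|---|
| $x,y,z\ge1$ | | $(1,1,1,1)$ |
| $x=0,\ z=1$ | progression of difference $2k$ through $0,\ s-k$ | $(0,2,1,2)$ |
| $x=0,\ z\ge2$ | | $(0,1,2,2)$ |
| $y=0,\ x=z=1$ | progression of difference $k$ through $0,\ s$ | $(1,0,1,4)$ |
| $y=0,\ x=z\ge2$ | | $(2,0,2,2)$ |
| $z=0,\ x=1$ | progression of difference $2k$ through $0,\ s+k$ | $(1,3,0,3)$ |
| $z=0,\ y=1$ | progression of difference $k$ through $0,\ s+k$ | $(2,1,0,5)$ |
| $z=0,\ x,y\ge2$ | | $(2,2,0,2)$ |

In every row,

$$
2x+y+3z\ge5,\qquad4x+3y+8z+|B|\ge16 .
$$

Integration gives $5a(0)\le6\lambda$ and $16a(0)\le15\lambda+1$.

*Attainment.* We list the values of $a$ at $0,1,2,\dots$, and write $\mathbf 1_0$ for the indicator of $\{0\}$.

- For $m=1$, take $a=((1+\lambda)/2,\,(1-\lambda)/2)$ and $s=1$.
- For $m=2$, take $a=u\,(2,2,1)+(\lambda-u)\mathbf 1_0$ with $u=\min\{\lambda,(1-\lambda)/4\}$, and $s=1,2$.
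- For $m=3$, take $a=u\,(6,4,6,4,1)+(\lambda-5u)\mathbf 1_0$ with $u=\min\{\lambda/5,(1-\lambda)/16\}$, and $s=2,3,4$.
- For $m\ge4$, take $a=\lambda\mathbf 1_0$ and any nonzero integers $s$.

In each case $\|a\|\le1$, $D_s(a)=\lambda$ and $a(0)=\pi_m(\lambda)$. $\square$

### Proof of Lemma 3.2

(i) We may assume $\tau=(a(0)-\gamma)/\kappa>0$. The term $j=0$ in $E_s(a)$ shows that $a(s)\ge\tau$ for each of the $m$ given integers. Put $\beta=m^{-1/2}$, and let $S$ consist of those with $a(s)\le\beta$. Then $|S|\ge m-\sqrt m>1$.

Let $b$ equal $a$ except that $b(0)=0$, so that $\|b\|\le1-\gamma$. In $D_s$ and $E_s$ only the terms $j=0$ and $j=s$ change. Hence, for $s\in S$,

$$
\begin{aligned}
D_s(b)&=D_s(a)-|a(0)-a(s)|+a(s)\le\lambda-\gamma+2\beta,\\
E_s(b)&\le E_s(a)-(a(0)-\kappa a(s))+a(s)\le2\kappa\beta .
\end{aligned}
$$

Let $s=\min S$, $t=\max S$ and

$$
V=\sum_j\big(b(s-j)-b(t-j)\big)_+=\sum_j\big(b(j)-b(j+t-s)\big)_+ .
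$$

The points of $S\setminus\{t\}$ lie in distinct residue classes modulo $t-s$. Telescoping from each of them to $+\infty$ gives $V\ge(|S|-1)\tau$.

We bound $V$ from above in two ways. First, $V\le D_s(b)+D_t(b)$, so

$$
\kappa V\le2\kappa(\lambda-\gamma)+4\kappa\beta .
$$

Second,

$$
b(j)\le\kappa\min\{b(s-j),b(t-j)\}+\big(b(j)-\kappa b(s-j)\big)_++\big(b(j)-\kappa b(t-j)\big)_+ .
$$

Summing gives $\|b\|\le\kappa(\|b\|-V)+4\kappa\beta$, so

$$
\kappa V\le(\kappa-1)(1-\gamma)+4\kappa\beta .
$$

Therefore $(m-\sqrt m-1)\kappa\tau\le\omega+4\kappa\beta$, which is (i).

(ii) Let $N=\lceil m/2\rceil$ and define $\tau$ by $\kappa\tau=\omega/(2N+2\kappa-2)$. Put

$$
b(0)=\tau,\qquad b(j)=\tau\kappa^{1-\lceil|j|/N\rceil}\ \ (j\ne0),\qquad
a=b+\big(\gamma+(\kappa-1)\tau\big)\mathbf 1_0 .
$$

Then $a(0)=\gamma+\kappa\tau\ge\gamma+\omega/(m+2\kappa)$, and

$$
\|a\|=\gamma+\kappa\tau\,\frac{2N+\kappa-1}{\kappa-1}\le\gamma+\frac{\omega}{\kappa-1}\le1 .
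$$

Let $1\le|s|\le N$. The function $b$ is even and changes by a factor of at most $\kappa$ over a distance of at most $N$. Hence $b(j)\le\kappa b(s-j)$ for all $j$, and $E_s(a)=a(0)-\kappa\tau=\gamma$.

On each residue class modulo $|s|$, the function $b$ is unimodal with maximum at most $\tau$. Hence $D_s(b)\le|s|\tau$, and

$$
D_s(a)\le\gamma+(N+\kappa-1)\tau=\gamma+\frac{\omega}{2\kappa}\le\lambda .
$$

There are $2N\ge m$ such integers $s$. $\square$

### Proof of Theorem 4.1

Let $d_K$ denote the Kolmogorov distance. Two distributions $H$ and $H'$ differ by at most $2k\,d_K(H,H')$ on a union of $k$ intervals. Since $c_1\le c_2$, it follows that

$$
\Theta_e(H)\subset\Theta_{e+4d_K(H,H')}(H'). \tag{6.1}
$$

Theorem 2.1 gives $\Theta(G)\subset\Theta_0(G)$. By Massart (1990), $P_G\{d_K(G_n,G)>x\}\le2\exp(-2nx^2)$. Thus $4d_K(G_n,G)\le e_n$ with probability at least $1-\alpha$, and on this event $\Theta(G)\subset\hat C_n$. $\square$

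### Proof of Theorem 4.2

Covering a set greedily from the left shows that

$$
\ell_m(S)=\sup\Big\{\min_{1\le i\le m}(t_i-t_{i-1}):\ t_0<\dots<t_m\text{ in }S\Big\}, \tag{6.2}
$$

where the empty supremum is $0$.

(i) Let $t_j\in\Theta_{\delta_j}(G)$ with $\delta_j\to0$. Applying (4.1) to a compact interval $A$ with $G\{A\}>\lambda$ shows that $(t_j)$ is bounded. Suppose that $t_j\to t$ along a subsequence. For compact $A$ we have $\limsup_jG\{2t_j-A\}\le G\{2t-A\}$ along that subsequence.

Hence (2.3) and (2.4) hold at $t$ for finite unions of compact intervals. They extend to compact sets by decreasing limits, and to Borel sets by inner regularity. Thus $t\in\Theta(G)$.

It follows that for each $\rho>0$ we have $\Theta_\delta(G)\subset\Theta(G)+[-\rho,\rho]$ for all small $\delta$. By (6.1) and the Glivenko–Cantelli theorem, almost surely $\hat C_n\subset\Theta(G)+[-\rho,\rho]$ for all large $n$. This enlargement increases $\ell_m$ by at most $2\rho$, and (i) follows.

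(ii) Fix $G$ in the real neighborhood and $0\le l<\ell_m(\Theta(G)\cup\{\theta\})$. By (6.2), choose $m+1$ points of $\Theta(G)\cup\{\theta\}$ with gaps larger than $l$. For each $n$, they all lie in $C_n\cup\{\theta\}$ with probability at least $1-(m+1)\alpha>0$. With at least the same probability this occurs for infinitely many $n$. Hence $L_m\{C_n\}\ge l$. $\square$

### Two transfer lemmas

The first lemma passes from the line to the integers. Dirichlet's theorem is used for a similar purpose in additive number theory; see Bilu, Lev and Ruzsa (1998).

**Lemma 6.1** *Let $Q\ge2$ be an integer, $r>0$ and $e\ge0$. Suppose that $H\{[x_0-r,x_0+r]\}\ge p$ and*

$$
\ell_m(\Theta_e(H)\cup\{x_0\})>2rQ^{m+1}.
$$

*Then there are distinct nonzero integers $s_1,\dots,s_m$ and a mass function $a$ with $a(0)\ge p-1/Q$ such that, for every $i$ and every finite $J\subset\mathbb Z$,*

$$
\begin{aligned}
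a(J)&\le a(s_i-J)+\lambda+|J|e+1/Q,\\
c_1a(J)&\le c_2a(s_i-J)+c_1\gamma+c_2(|J|e+1/Q).
\end{aligned} \tag{6.3}
$$

*Here $a(J)=\sum_{j\in J}a(j)$.*

*Proof.* Take $x_0=0$ and put $U=rQ^{m+1}$. By (6.2) there are $m+1$ points of $\Theta_e(H)\cup\{0\}$ with gaps larger than $2U$. At most one lies in $[-U,U]$. We thus obtain $t_1,\dots,t_m\in\Theta_e(H)$ that are more than $U$ apart from each other and from $0$.

Dirichlet's simultaneous approximation theorem gives an integer $1\le q\le Q^m$ and integers $s_i$ with $|2qt_i/U-s_i|\le1/Q$. Put $u=U/q\ge rQ$. The numbers $2t_i/u$ are more than $2$ apart from each other and from $0$. Hence the $s_i$ are distinct and nonzero.

Let $\phi(y)=(1-|y|)_+$ and

$$
a(j)=\int\phi(x/u-j)\,dH(x).
$$

Then $\|a\|=1$ and $a(0)\ge p(1-r/u)\ge p-1/Q$.

The function $\psi=\sum_{j\in J}\phi(\cdot-j)$ is the linear interpolation of the indicator of $J$. It takes values in $[0,1]$ and is $1$-Lipschitz. Each set $\{\psi>y\}$, $0<y<1$, is a union of at most $|J|$ intervals. Applying (4.1) to these sets, scaled by $u$, and integrating over $y$ gives

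$$
a(J)=\int\psi(x/u)\,dH(x)\le\int\psi\big((2t_i-x)/u\big)\,dH(x)+\lambda+|J|e .
$$

The last integral is at most

$$
\int\psi(s_i-x/u)\,dH(x)+1/Q=a(s_i-J)+1/Q .
$$

This proves the first inequality in (6.3). The second follows in the same way from the second line of (4.1). $\square$

The second lemma passes back from the integers to the line.

**Lemma 6.2** *Let $a$ be a mass function, and let $s_1,\dots,s_m$ be distinct nonzero integers with $D_{s_i}(a)\le\lambda$. For a design of band type assume also $E_{s_i}(a)\le\gamma$. Let $\tilde\gamma>1-a(0)$. Then for every $T>0$ there is a $G_T\in\mathcal P_{\tilde c_1,\tilde c_2,\tilde\gamma}(F^\circ)$ with*

$$
\theta+Ts_i/2\in\Theta(G_T),\qquad i=1,\dots,m .
$$

*In particular $L_m^*=\infty$.*

*Proof.* Choose $0<\rho<1$ with $\rho a(0)\ge1-\tilde\gamma$. Let $\Lambda$ be the centered Laplace distribution with scale $\sigma$, and put

$$
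H=\rho\sum_ja(j)\delta_j+(1-\rho\|a\|)\Lambda .
$$

The density ratio of $\Lambda$ and its reflection about $s_i/2$ lies between $\exp(-|s_i|/\sigma)$ and $\exp(|s_i|/\sigma)$. For large $\sigma$, their total variation distance is therefore at most $(1-\rho)\lambda$. For the band type, the ratio is also at most $\kappa$. By Theorem 2.1, $H\in\mathcal P_{c_1,c_2,\gamma}(F_i)$ for some $F_i$ symmetric about $s_i/2$.

Let $Z\sim F^\circ$ be independent of $Y\sim H$ and $Y_i\sim F_i$. Let $G_T$ and $F_{i,T}$ be the laws of $Z+TY$ and $Z+TY_i$. Then $F_{i,T}$ is symmetric about $\theta+Ts_i/2$.

By integration over level sets, (2.1) extends from indicators to measurable functions with values in $[0,1]$. Applying it to $y\mapsto P\{Z+Ty\in A\}$ gives $G_T\in\mathcal P_{c_1,c_2,\gamma}(F_{i,T})$. Moreover $G_T\ge(1-\tilde\gamma)F^\circ$, so $G_T$ lies in the real neighborhood. By (6.2), $L_m^*\ge T/2$. $\square$

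In this proof $F_i$ dominates a measure with a positive density, by the last sentence of the proof of Theorem 2.1. If $F^\circ$ is absolutely continuous, then $F_{i,T}$ has a positive density, as stated in Remark 4.2.

### Proof of Theorem 4.3

We first show that, for every integer $Q\ge2$, every $r>0$ and $0\le e\le Q^{-2}$,

$$
H\{[x_0-r,x_0+r]\}>\pi_m(\lambda)+6/Q
\quad\Longrightarrow\quad
\ell_m(\Theta_e(H)\cup\{x_0\})\le2rQ^{m+1}. \tag{6.4}
$$

Let $p$ be the mass on the left. If the conclusion fails, take $a$ and $s_i$ from Lemma 6.1, and put $b=(a-1/Q)_+$. The set $J=\{j:b(j)>b(s_i-j)\}$ has at most $Q$ elements. On $J$ we have $b(j)-b(s_i-j)\le a(j)-a(s_i-j)$. Hence (6.3) gives

$$
D_{s_i}(b)\le\lambda+2/Q<1 ,
$$

where the last inequality uses $\lambda+6/Q<p\le1$. Since $\pi_m$ is $2$-Lipschitz, Lemma 3.1 yields

$$
p-2/Q\le b(0)\le\pi_m(\lambda+2/Q)\le\pi_m(\lambda)+4/Q .
$$

This contradiction proves (6.4).

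(i) Every $G$ in the real neighborhood satisfies

$$
G\{[\theta-r,\theta+r]\}\ge1-\tilde\gamma-\tilde c_2F^\circ\{|x-\theta|>r\}. \tag{6.5}
$$

For large $r$ and $Q$ the right side exceeds $\pi_m(\lambda)+6/Q$. Then (6.4) with $e=0$ gives $L_m^*\le2rQ^{m+1}$.

(ii) Apply Lemma 6.2 to the maximizers in Lemma 3.1. For the band type with $m=1$, we must also check that

$$
E_1(a)=\tfrac12\big(1+\lambda-\kappa(1-\lambda)\big)_+\le\gamma .
$$

This holds because (2.2) gives $\kappa(1-\lambda)\ge c_2\ge1+\lambda-2\gamma$.

(iii) Apply Lemma 6.2 to $a=\lambda\mathbf 1_0$ and the integers $1,\dots,M$, where $M>m/(1-\alpha)$. Under $G_T$, the expected number of the $M$ resulting centers that lie in $C_n$ is at least $(1-\alpha)M$. Hence at least $m$ of them lie in $C_n$ with probability at least $1-\alpha-m/M>0$. As in Theorem 4.2(ii), this gives $L_m\{C_n\}\ge T/2$ for every $T$. $\square$

### Proof of Theorem 4.4

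The condition on $n$ says that $e_n\le Q^{-2}$, so the first assertion is (6.4) with $H=G_n$.

Let $W=[x_0-r,x_0+r]$. Every $t\in\hat C_n$ satisfies $G_n\{2t-W\}\ge p-\lambda-e_n>0$. By Fubini's theorem, $\int G_n\{2t-W\}\,dt=r$. The second assertion follows. $\square$

### Proof of Theorem 4.5

The assertion $L_m^*=\infty$ follows from Lemmas 3.2(ii) and 6.2.

For the other assertion put $\xi=(\omega+4\kappa/\sqrt m)/(m-\sqrt m-1)$, and suppose that $1-\tilde\gamma>\gamma+\xi$. Choose $r$ so large that the right side $p$ of (6.5) exceeds $\gamma+\xi$.

If $L_m^*=\infty$, then for every $Q$ Lemma 6.1 applies with $e=0$ to some $G$ in the real neighborhood. Taking suprema over $J$ in (6.3) gives

$$
a(0)\ge p-1/Q,\qquad D_{s_i}(a)\le\lambda+\kappa/Q,\qquad E_{s_i}(a)\le\gamma+\kappa/Q .
$$

For large $Q$, apply Lemma 3.2(i) with both $\lambda$ and $\gamma$ increased by $\kappa/Q$. This change does not increase $\omega$. Hence $p-1/Q\le\gamma+\kappa/Q+\xi$, which is false for large $Q$.

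The two bounds together give the limit. $\square$

### Proof of Theorem 5.1

Projections preserve symmetry and the inequalities (2.1). On the event of the Vapnik–Chervonenkis inequality, $d_K(G_n^v,G^v)\le e/4$ for all unit vectors $v$. Thus (6.1) proves (i).

For (ii), work on the same event. By (6.5), each $G_n^v$ gives the interval $[v^\top\theta-r,v^\top\theta+r]$ mass at least

$$
1-\tilde\gamma-\tilde c_2\eta-e/2>\pi_m(\lambda)+6/Q .
$$

By (6.4), every projection of $\hat R_n\cup\{\theta\}$ has $\ell_m\le2rQ^{m+1}$.

Suppose that $\hat R_n\cup\{\theta\}$ contains $m+1$ points that are pairwise more than $20rQ^{m+1}$ apart. Let $w_1,\dots,w_N$, with $N\le10$, be unit vectors along their pairwise differences. Following Bang (1951), choose signs $\sigma_i$ that maximize the norm of $z=\sum_i\sigma_iw_i$. The inequality $|z-2\sigma_iw_i|\le|z|$ gives $\sigma_iw_i^\top z\ge1$.

Hence $v=z/|z|$ satisfies $|v^\top w_i|\ge1/10$ for all $i$. The projections of the $m+1$ points on $v$ are then more than $2rQ^{m+1}$ apart, contradicting (6.2). A maximal separated subset therefore has at most $m$ points, and the balls around them give the required cover.

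For (iii), repeat the proof of Lemma 6.2 for the mass functions used in Theorem 4.3(ii), with $Z+TYv$ and $Z+TY_iv$ for a fixed unit vector $v$. Under $G_T$, all $m$ points $\theta+Ts_iv/2$ lie in $R_n$ with probability at least $1-m\alpha$. These points and $\theta$ are pairwise at least $T/2$ apart, and $T$ is arbitrary. $\square$
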